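# Total Curvature and the Sublevel Sets of Resolvent Residuals in Split Variational Inclusion Problems

Claude

*Autonomous unpublished manuscript*

**Abstract** Let $R=I-J_\zeta^F$ be the resolvent residual of a maximal monotone operator on a real Hilbert space. The merit function $\frac12\|Rx\|^2$, used in algorithms for split variational inclusions, need not be convex. We ask what shapes its sublevel sets can have. We prove that any two points $x,x'$ of $\{\|R\cdot\|<c\}$ are joined in this set by a polygonal path of total curvature at most $\arcsin(\|Rx\|/c)+\arcsin(\|Rx'\|/c)$. The bound is optimal in every dimension at least two, even for subdifferentials. For planar polygons we obtain a complete characterization: a simple polygon is a sublevel set of some resolvent residual, at some positive level, if and only if every shortest path in it has total curvature less than $\pi$. No such restriction survives composition with a linear operator. Every closed set with nonempty interior is a sublevel set of the split residual of a consistent split minimization problem whose second space has one extra dimension.

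**MSC:** 47H05; 47H09; 47J25; 52A30

**Keywords:** Approximate fixed points, Maximal monotone operators, Shortest paths, Split variational inclusion problem, Total curvature

## 1. INTRODUCTION

Let $\mathcal H_1,\mathcal H_2$ be real Hilbert spaces, let $B:\mathcal H_1\to\mathcal H_2$ be bounded and linear, and let $F_i$ be maximal monotone on $\mathcal H_i$. The split variational inclusion problem (SVIP) [6, 12] is to

$$\text{find } t\in\mathcal H_1\text{ with } 0\in F_1(t)\text{ and } 0\in F_2(Bt).\tag{1.1}$$

Its iterative methods are built from the resolvents $J_\zeta^{F_i}=(I+\zeta F_i)^{-1}$. The recent contraction algorithms of Sitthithakerngkiet, Ahmad, Ali and Berinde [14] are analysed through the functions

$$h(t)=\tfrac12\|(I-J_\zeta^{F_1})t\|^2,\qquad g(t)=\tfrac12\|(I-J_\zeta^{F_2})Bt\|^2.\tag{1.2}$$

The function $g$ also enters their contraction coefficient and their new step length.

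Lemma 2.4 of [14], attributed there to [15], asserts that $h$ and $g$ are convex, differentiable and weakly lower semicontinuous. This is true when $F_1,F_2$ are normal cones, but not in general: for $F_1=\partial|\cdot|$ on $\mathbb R$ one has $h(t)=\frac12\min\{t^2,\zeta^2\}$. The sublevel sets in this example are still convex, which suggests the following question.

**Question.** Which sets can be sublevel sets of $h$, and which can be sublevel sets of $g$?

The sublevel sets of $h$ are exactly the sets of approximate fixed points of nonexpansive mappings of $\mathcal H_1$. The closest results known to us are due to Bruck and concern nonexpansive self-maps of bounded closed convex sets. He proved that approximate fixed point sets are pathwise connected in every Banach space [5]. He also proved that, in uniformly convex spaces, each of them contains the convex hull of one with a sufficiently small tolerance [4]. Sine [13] showed that they are hyperconvex when the underlying space is hyperconvex. They are also images of balls under maximal monotone operators. In finite dimensions the image of the whole space under such an operator is nearly convex; see [3].

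**Remark 1.1.** We make three observations on this background.

(i) The failure of [14, Lemma 2.4] does not by itself affect the convergence arguments there. The symbol $\nabla g$ can be read as $B^*(I-J_\zeta^{F_2})B$. Weak lower semicontinuity is used only at level zero, where the demiclosedness principle replaces it.

(ii) Connectedness does not say how much a connecting path must bend. The tolerance in [4] depends on the diameter of the domain. We know of no converse to either result.

(iii) There is a classical model for a converse in function theory. Kaplan [8] described close-to-convex domains by the condition that the boundary tangent never turns back by more than $\pi$. Lewandowski [10] identified them with the domains whose complement is a union of non-crossing rays. Our condition is different, as Example 5.3 shows.

Write $R=I-J_\zeta^F$ and $S_c(R)=\{x:\|Rx\|\le c\}$. We prove the following.

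- In any real Hilbert space, two points $x,x'$ of $\{\|R\cdot\|<c\}$ are joined in that set by a polygonal path of total curvature at most
$$\arcsin\frac{\|Rx\|}{c}+\arcsin\frac{\|Rx'\|}{c}\tag{1.3}$$
(Theorem 3.3). The bound does not involve the dimension or the distance between the points. It is optimal in dimension at least two (Proposition 3.4).
- A simple polygon in $\mathbb R^2$ equals $S_c(R)$ for some $F$ and some $c>0$ if and only if every shortest path in it has total curvature less than $\pi$ (Theorem 3.8).
- Every closed set that contains the unit ball and is star-shaped about the origin equals $S_1(R)$ for a subdifferential $F$ (Corollary 4.2).
- As $\mathcal H_2$, $B$, $F_1$ and $F_2$ range over consistent problems, the sublevel sets of $g$ at positive levels are exactly the closed sets with nonempty interior (Corollary 4.3).

Our paths solve second order difference equations of the kind studied by Moroşanu [11], following Barbu [1], with coefficients selected by a complementarity condition. The monotone boundary angle in Lemma 3.7 follows an idea from Kaplan's proof.

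## 2. PRELIMINARIES

Throughout, $\mathcal H$ is a real Hilbert space, $\mathbb B$ is its closed unit ball, and $N_{\mathbb B}$ is the normal cone operator of $\mathbb B$. The angle between nonzero vectors is $\angle(u,v)\in[0,\pi]$. A map $R$ is *firmly nonexpansive* if

$$\langle Rx-Ry,x-y\rangle\ge\|Rx-Ry\|^2\quad\text{for all }x,y.\tag{2.1}$$

Applying this to $x$ and $x+\tau Rx$ gives

$$\|R(x+\tau Rx)\|\ge\|Rx\|\qquad(\tau\ge0).\tag{2.2}$$

**Definition 2.1.** A *polygonal path* $y_0,\dots,y_N$ has nonzero edges $d_k=y_k-y_{k-1}$ and directions $u_k=d_k/\|d_k\|$. Its *total curvature* is
$$\Theta=\sum_{k=1}^{N-1}\angle(u_k,u_{k+1}).$$

Thus $\Theta$ is the length of the spherical polygon $u_1,\dots,u_N$. By the spherical triangle inequality, passing to an inscribed polygonal path does not increase $\Theta$.

**Lemma 2.2.** [2] The following hold.

(i) For fixed $\zeta>0$, the maps $I-J_\zeta^F$ with $F$ maximal monotone are exactly the firmly nonexpansive maps $R:\mathcal H\to\mathcal H$. They are also exactly the maps $(I-G)/2$ with $G$ nonexpansive. Each set $R^{-1}(w)$ is convex.

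(ii) (Kirszbraun–Valentine) A firmly nonexpansive map on a subset of $\mathcal H$ has a firmly nonexpansive extension to $\mathcal H$.

(iii) If $A:\mathcal H\to\mathcal H$ is continuous and $m$-strongly monotone and $M$ is maximal monotone, then $m(A+M)^{-1}$ is everywhere defined and firmly nonexpansive.

(iv) (Moreau) If $f$ is proper, convex and lower semicontinuous, then $(I+\partial f)^{-1}=I-J_1^{\partial f^*}$.

A *simple polygon* $Q\subset\mathbb R^2=\mathbb C$ is the compact region bounded by a simple closed polygonal curve. Each vertex is *convex* or *reflex*, according as its interior angle is less or greater than $\pi$. The *exterior cone* at a vertex $z$ consists of the vectors $v$ with $z+\tau v\in\overline{\mathbb C\setminus Q}$ for all small $\tau>0$.

A polygonal path in $Q$ is *taut* if every $y_k$ at which it changes direction is a reflex vertex whose exterior cone lies in the convex cone generated by $-u_k$ and $u_{k+1}$. Equivalently, the path is locally shortest.

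**Lemma 2.3.** [7, 9] Let $Q$ be a simple polygon.

(i) Two distinct points of $Q$ are joined by a unique shortest path in $Q$. It is polygonal, and it is the only taut path joining them.

(ii) For $p\in Q$, the polygon is a finite union of closed, possibly degenerate, triangles with the following property. Each triangle has an anchor $y$, which is $p$ or a vertex of $Q$. For $x$ in the triangle, the shortest path from $p$ to $x$ is the shortest path from $p$ to $y$ followed by $[y,x]$.

## 3. THE CURVATURE BOUND AND ITS CONVERSE

Until the end of Theorem 3.3, $R:\mathcal H\to\mathcal H$ is firmly nonexpansive. We first bound the curvature of paths that turn only towards the residual.

**Lemma 3.1.** *Let $c>0$, let $y_0,\dots,y_N$ be a polygonal path, and suppose that $v_k=Ry_k$ satisfies $\|v_k\|\le c$ for all $k$. Suppose also that, whenever $u_k\ne u_{k+1}$, the vector $v_k$ has norm $c$ and lies in the convex cone generated by $-u_k$ and $u_{k+1}$. Then*

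$$\Theta+\frac1c\sum_{k=1}^N\frac{\|v_k-v_{k-1}\|^2}{\|d_k\|}\le\arcsin\frac{\|v_0\|}c+\arcsin\frac{\|v_N\|}c.\tag{3.1}$$

*Proof.* Put $\beta(v,u)=\arcsin(\langle v,u\rangle/c)$. Since $\arcsin'\ge1$, inequality (2.1) gives
$$\beta(v_k,u_k)-\beta(v_{k-1},u_k)\ge\frac{\|v_k-v_{k-1}\|^2}{c\|d_k\|}.$$
If $u_k\ne u_{k+1}$, then $u_{k+1}$ lies on a shortest spherical arc from $u_k$ to $v_k/c$, and $\beta(v_k,u)=\pi/2-\angle(v_k,u)$. Hence
$$\beta(v_k,u_{k+1})-\beta(v_k,u_k)=\angle(u_k,u_{k+1}).$$
This also holds when $u_k=u_{k+1}$. Adding these relations bounds the left side of (3.1) by $\beta(v_N,u_N)-\beta(v_0,u_1)$, which is at most the right side. ∎

Next, we construct such paths with short edges.

**Lemma 3.2.** *Let $x\ne x'$, let $\varepsilon=\max\{\|Rx\|,\|Rx'\|\}<c$, and let $N\ge2$. There are a polygonal path $x=y_0,\dots,y_N=x'$ and numbers $\lambda_k\ge0$ such that*

$$d_{k+1}-d_k=\lambda_kRy_k\qquad(1\le k<N),\tag{3.2}$$

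*where $\|Ry_k\|\le c$, with equality if $\lambda_k>0$. Moreover,*

$$\|d_k\|\le\frac{c+\varepsilon}{c-\varepsilon}\cdot\frac{\|x'-x\|}N\qquad(1\le k\le N).\tag{3.3}$$

*Proof.* Fix $y_0=x$ and $y_N=x'$. For $\lambda\in[0,\infty)^{N-1}$, consider the map
$$(y_k)\mapsto(2y_k-y_{k-1}-y_{k+1}+\lambda_kRy_k)$$
on $\mathcal H^{N-1}$. It is Lipschitz and strongly monotone, with a modulus of strong monotonicity independent of $\lambda$. It therefore has a unique zero $y(\lambda)$, which depends continuously on $\lambda$.

Let $\Lambda>0$. By Brouwer's theorem, the self-map
$$\lambda\mapsto\Big(P_{[0,\Lambda]}\big(\lambda_k+\|Ry_k(\lambda)\|-c\big)\Big)_k$$
of $[0,\Lambda]^{N-1}$ has a fixed point. There (3.2) holds, and $v_k=Ry_k$ satisfies

$$\lambda_k>0\ \Rightarrow\ \|v_k\|\ge c,\qquad \lambda_k<\Lambda\ \Rightarrow\ \|v_k\|\le c.\tag{3.4}$$

Let $\ell=\sum_{k=1}^{N-1}\|d_{k+1}-d_k\|$. By (3.2), (3.4), summation by parts and monotonicity,
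$$\begin{aligned}c\ell&\le\sum_{k=1}^{N-1}\langle v_k,d_{k+1}-d_k\rangle\\&=\langle v_N,d_N\rangle-\langle v_0,d_1\rangle-\sum_{k=1}^N\langle v_k-v_{k-1},d_k\rangle\le\varepsilon(\|d_1\|+\|d_N\|).\end{aligned}$$
Every $d_k$, and hence every $d$ in their convex hull, satisfies $\|d_1-d\|+\|d-d_N\|\le\ell$. Thus $\|d_1\|+\|d_N\|\le\ell+2\|d\|$, and

$$(c-\varepsilon)\ell\le2\varepsilon\|d\|.\tag{3.5}$$

If some $d_k$ vanished, (3.5) would give $\ell=0$ and $x=x'$. So all edges are nonzero.

Now take for $d$ the mean $(x'-x)/N$ of the edges. Then (3.5) and $\|d_k\|\le\|d\|+\ell$ give (3.3). Finally $c\lambda_k\le\ell$, and (3.5) bounds $\ell$ independently of $\Lambda$. For large $\Lambda$ every $\lambda_k$ is less than $\Lambda$, and (3.4) completes the proof. ∎

**Theorem 3.3.** *Let $x\ne x'$ and $\varepsilon=\max\{\|Rx\|,\|Rx'\|\}<c$. Then $x$ and $x'$ are joined in $\{y:\|Ry\|<c\}$ by a polygonal path whose total curvature is at most (1.3) and whose length is at most*
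$$\frac{c}{\sqrt{c^2-\varepsilon^2}}\,\|x-x'\|.$$

*Proof.* For $b>\varepsilon$, let $\Psi(b)$ be (1.3) with $b$ in place of $c$, and let $K_b=\frac{b+\varepsilon}{b-\varepsilon}\|x-x'\|$. By continuity we can choose $b\in(\varepsilon,c)$ with
$$\Psi(b)-\frac{(b-\varepsilon)^2}{bK_b}\le\Psi(c).$$
Apply Lemma 3.2 at level $b$, with $N$ so large that $K_b/N<c-b$. Since $R$ is nonexpansive, the whole path lies in $\{\|R\cdot\|<c\}$.

If the path does not turn, then $\Theta=0$. Otherwise some $v_k$ has norm $b$, so $\sum\|v_k-v_{k-1}\|\ge b-\varepsilon$, while $\sum\|d_k\|\le K_b$. Lemma 3.1 applies by (3.2). Together with the Cauchy–Schwarz inequality, it gives
$$\Theta\le\Psi(b)-\frac{(b-\varepsilon)^2}{bK_b}\le\Psi(c).$$

For the length, let $u$ be the midpoint of the spherical polygon $u_1,\dots,u_N$. Then $\angle(u,u_k)\le\Theta/2\le\arcsin(\varepsilon/c)$ for all $k$. Hence
$$\|x'-x\|\ge\langle u,x'-x\rangle\ge\sqrt{1-\varepsilon^2/c^2}\,\sum_k\|d_k\|.\qquad∎$$

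When $Rx=Rx'=0$, the path is a segment for every $c>0$, and we recover the convexity of $F^{-1}(0)$. Next, we show that neither bound can be lowered.

**Proposition 3.4.** *Let $\dim\mathcal H\ge2$. For $j=0,1$, let $0<\varepsilon_j<c$ and $0<\beta_j<\arcsin(\varepsilon_j/c)$. There are a continuous convex function $f$ attaining its minimum and points $x_0,x_1$ such that $R=I-J_1^{\partial f}$ has the following properties. First, $\|Rx_j\|=\varepsilon_j$. Second, every polygonal path from $x_0$ to $x_1$ in $S_c(R)$ has total curvature at least $\beta_0+\beta_1$. If $\beta_0=\beta_1$, its length is at least $\|x_0-x_1\|/\cos\beta_0$.*

*Proof.* Choose orthonormal vectors $e_1,e_2$ and a number $b>c$ with $b\sin\beta_j<\varepsilon_j$. Put
$$a_j=(-1)^{j+1}\cos\beta_j\,e_1+\sin\beta_j\,e_2,\qquad x_j=\frac{M}{\sin\beta_j}a_j,$$
$$f(y)=\max\{b\langle e_2,y\rangle,\ \varepsilon_0\langle a_0,y\rangle-b^2,\ \varepsilon_1\langle a_1,y\rangle-b^2,\ -b^2\}.$$
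The first piece is active at the minimizer $-be_2$, so $R0=be_2$. At $x_j-\varepsilon_ja_j$, the piece with slope $\varepsilon_ja_j$ equals $M\varepsilon_j/\sin\beta_j+O(1)$, while the others are at most $bM+O(1)$. Hence $Rx_j=\varepsilon_ja_j$ for large $M$.

A path from $x_0$ to $x_1$ in $S_c(R)$ contains a point $z\perp e_1$. The map $R$ depends only on the first two coordinates, so (2.2) at the origin forces $\langle z,e_2\rangle<0$. The nearest point to $z$ on the line through $x_0,x_1$ is $Me_2$, at distance greater than $M$. The triangle $x_0zx_1$ therefore has angle greater than $\beta_j$ at $x_j$. Both lower bounds hold for the inscribed path $x_0,z,x_1$, and hence for the original path. ∎

We turn to the converse. The next lemma produces residuals with a prescribed sublevel set.

**Lemma 3.5.** *Let $A:\mathcal H\to\mathcal H$ be continuous and $m$-strongly monotone. Let $S\supset A(\mathbb B)$ be closed, and suppose that $S$ meets each ray $\{Aw+\tau w:\tau\ge0\}$, $\|w\|=1$, in a connected set. Then $S=S_m(R)$ for a firmly nonexpansive $R$ with $R(A0)=0$. If $A=I+\nabla\chi$ with $\chi$ convex and $m=1$, one can take $R=I-J_1^{\partial f}$ with $f$ proper, convex and lower semicontinuous.*

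*Proof.* Define
$$\sigma(v)=\sup\{\tau(\langle w,v\rangle-1):\ \|w\|=1,\ \tau\ge0,\ Aw+\tau w\in S\}.$$
This function is convex, lower semicontinuous, nonnegative and zero on $\mathbb B$. Thus $\partial\sigma(v)=\{0\}$ for $\|v\|<1$, and $\partial\sigma(w)\subset[0,\infty)w$ for $\|w\|=1$. If $Aw+\tau w\in S$, then $\tau w\in\partial\sigma(w)$ by definition.

Suppose instead that $Aw+\tau w\notin S$. Since $S$ is closed, there is $\tau'\in(0,\tau)$ with $Aw'+\tau'w'\notin S$ for all unit vectors $w'$ near $w$. By connectedness, the parameters allowed for these $w'$ in the definition of $\sigma$ are less than $\tau'$. For small $\delta>0$, only such $w'$ satisfy $(1+\delta)\langle w',w\rangle>1$. Hence $\sigma((1+\delta)w)\le\tau'\delta$, so $\tau w\notin\partial\sigma(w)$.

Since $A+N_{\mathbb B}$ is surjective, every point lies in $A(\mathbb B)$ or on one of the rays. Consequently $(A+\partial\sigma)(\mathbb B)=S$. Take $R=m(A+\partial\sigma)^{-1}$ and use Lemma 2.2(iii). For the last assertion, take $f=(\chi+\sigma)^*$ and use Lemma 2.2(iv). ∎

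To apply this to a polygon we need a suitable family of rays, which we extract from its shortest paths. Let $Q$ be a simple polygon and let $p\in\operatorname{int}Q$. For $x\in Q\setminus\{p\}$, let $T_p(x)$ be the final direction of the shortest path from $p$ to $x$, and let $\Theta_p(x)$ be its total curvature.

**Lemma 3.6.** *Let $[x,x']\subset Q$ be a segment with direction $u$ that contains no vertex of $Q$, and let $x,x'\ne p$. Then*

$$|\Theta_p(x')-\Theta_p(x)|\le\angle(T_p(x),u)-\angle(T_p(x'),u).\tag{3.6}$$

*Proof.* If $p\in[x,x']$, the two sides are $0$ and $\pi$. Otherwise, by subdivision, we may assume that the segment lies in one triangle of Lemma 2.3(ii), with anchor $y$.

As $z$ moves from $x$ to $x'$, the vector $T_p(z)=(z-y)/|z-y|$ turns monotonically towards $u$. So the right side of (3.6) equals $\angle(T_p(x),T_p(x'))$. If $y=p$, then $\Theta_p(z)=0$. Otherwise $\Theta_p(z)=\Theta_p(y)+\angle(T_p(y),T_p(z))$, and (3.6) follows from the triangle inequality. ∎

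Let $\gamma$ be a $1$-periodic counterclockwise parametrization of $\partial Q$. Away from the vertices, write the outer unit normal as $e^{in(s)}$. Here $n$ is a step function whose jump lies in $(0,\pi)$ at a convex vertex and in $(-\pi,0)$ at a reflex vertex. Then $n(s+1)=n(s)+2\pi$.

**Lemma 3.7.** *Suppose that no two edges of $Q$ are collinear and that all shortest paths in $Q$ have total curvature at most $\Theta_0<\pi$. Then there is a nondecreasing function $\phi$, defined away from the vertices, with*

$$\phi(s+1)=\phi(s)+2\pi,\qquad|\phi-n|\le\Theta_0/2,\tag{3.7}$$

*such that the set $\Gamma=\{(\gamma(s),e^{i\omega}):s\in\mathbb R,\ \phi(s-)\le\omega\le\phi(s+)\}$ is monotone.*

*Proof.* Write $T_p(\gamma(s))=e^{ia_p(s)}$ with $|a_p(s)-n(s)|\le\pi/2$, and abbreviate $\Theta_p(\gamma(s))$ to $\Theta_p(s)$. Define
$$U=\sup_{p\in\operatorname{int}Q}(a_p+\Theta_p),\qquad L=\inf_{p\in\operatorname{int}Q}(a_p-\Theta_p),\qquad\phi=\frac{U+L}2.$$
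Letting $p$ approach the edge through $\gamma(s)$, just before or just after $\gamma(s)$, shows that $U\ge n+\pi/2$ and $L\le n-\pi/2$. Also $U\le n+\pi/2+\Theta_0$ and $L\ge n-\pi/2-\Theta_0$. This proves (3.7).

*Step 1: $\phi$ is nondecreasing.* Reflection of the polygon exchanges the roles of $U$ and $L$, so it suffices to treat $U$. Along an open edge, (3.6) reads $|\Delta\Theta_p|\le\Delta a_p$. Hence each $a_p+\Theta_p$ is nondecreasing there.

Let $z$ be a vertex between consecutive edges $E_-,E_+$ with normal angles $n_-,n_+$, and fix $p$. We show that the left limit of $a_p+\Theta_p$ at $z$ is at most the value of $U$ at any point of the open edge $E_+$.

Suppose first that the shortest paths from $p$ to points of $E_-$ near $z$ pass through $z$. Then $z$ is reflex and $a_p=n_--\pi/2$ there, so the left limit is at most $n_-+\pi/2$. Let $q\in\operatorname{int}Q$ tend to a point of the open edge $E_-$ near $z$. The shortest path from $q$ to a point of $E_+$ goes straight to $z$ and then along $E_+$. Thus
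$$a_q+\Theta_q\to(n_++\pi/2)+(n_--n_+)=n_-+\pi/2,$$
as required.

Otherwise, by Lemma 2.3(ii), the left limit is $a+\Theta_p(z)$, where $e^{ia}=T_p(z)$ and $|a-n_-|\le\pi/2$. There are two possibilities for the paths to points of $E_+$ near $z$.

- They avoid $z$. Then $a_p\to a$ and $\Theta_p\to\Theta_p(z)$. The two limiting angles agree because they are congruent modulo $2\pi$ and differ by less than $2\pi$.
- They pass through $z$ and turn right onto $E_+$, by the angle $a-n_+-\pi/2$. Then $a_p=n_++\pi/2$.

In both cases the right limit of $a_p+\Theta_p$ is again $a+\Theta_p(z)$. This completes Step 1.

*Step 2: chords.* We use the identity

$$\langle e^{i\theta},e^{i\omega}-e^{i\psi}\rangle=2\sin\frac{\omega-\psi}2\,\sin\Big(\theta-\frac{\omega+\psi}2\Big).\tag{3.8}$$

Consider a chord from $\gamma(s)$ to $\gamma(s')$, where $s<s'<s+1$. Assume that its ends are not vertices and that it meets $\partial Q$ only at its ends. We claim that its direction has an argument $\theta$ with

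$$2\theta-2\pi\le\phi(s)+\phi(s')\le2\theta.\tag{3.9}$$

Suppose that the chord is inside $Q$. With the arc $\gamma([s,s'])$ it bounds a polygon, whose interior angles at the ends of the chord we call $\alpha,\alpha'\in(0,\pi)$. The total turning of this polygon is $2\pi$, so $n(s')-n(s)=\alpha+\alpha'$. Take
$$\theta=n(s)+\pi/2+\alpha=n(s')+\pi/2-\alpha'.$$
Then $a_p(s)-\theta\in(-2\pi,0)$ and $a_p(s')-\theta\in(-\pi,\pi)$, and (3.6) becomes
$$|\Theta_p(s)-\Theta_p(s')|+|a_p(s)+\pi-\theta|+|a_p(s')-\theta|\le\pi.$$
Hence $(a_p\pm\Theta_p)(s)+(a_p\mp\Theta_p)(s')\in[2\theta-2\pi,2\theta]$ for every $p$.

If all sums $X_p+Y_p$ of two bounded families lie in a closed interval, then so does $\sup X_p+\inf Y_p$. Thus $U(s)+L(s')$ and $L(s)+U(s')$ lie in $[2\theta-2\pi,2\theta]$. Averaging gives (3.9).

Suppose now that the chord is outside $Q$. Label its ends so that it bounds, with $\gamma([s,s'])$, a polygon disjoint from $\operatorname{int}Q$. With $\alpha,\alpha'$ as before, the turning formula gives
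$$\theta=n(s)+\pi/2-\alpha=n(s')+\pi/2+\alpha'.$$
By (3.7) and Step 1, $\theta-\pi<\phi(s)\le\phi(s')<\theta$. So (3.9) holds again.

By (3.8) and (3.9), the pairs $(\gamma,e^{i\phi})$ at the two ends of such a chord are monotonically related. A segment between boundary points, on a line containing no vertex, splits into finitely many such chords. Adding the inequalities gives monotonicity for its ends. For two points of one open edge, monotonicity follows from (3.7) and Step 1.

Since no two edges are collinear, these two kinds of pairs are dense. Passing to limits, the set $\Gamma_0=\{(\gamma(s),e^{i\phi(s\pm)}):s\in\mathbb R\}$ is monotone.

*Step 3: jumps.* Let $\phi_-<\phi_+$ be the one-sided limits at $s'$. By (3.7), $\phi_+-\phi_-<2\pi$. Take $s\in(s'-1,s')$ and $\psi\in[\phi(s-),\phi(s+)]$, so that $\phi_+-2\pi\le\psi\le\phi_-$. Assume that $(\gamma(s),e^{i\psi})$ is monotonically related to both pairs $(\gamma(s'),e^{i\phi_\pm})$.

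Let $\theta=\arg(\gamma(s')-\gamma(s))$. The first sine in (3.8) is nonnegative for $\omega\in[\phi_-,\phi_+]$. The second is nonnegative at $\omega=\phi_-$, for one of two reasons.

- If $\psi<\phi_-$, this follows from the assumed monotonicity.
- If $\psi=\phi_-$, then $\phi=\psi$ on $(s,s')$. By (3.7), every edge direction on this arc has positive inner product with $ie^{i\psi}$, so $\sin(\theta-\psi)>0$.

The same reasoning, with the arc $(s',s+1)$, applies at $\omega=\phi_+$. The argument of the second sine varies by less than $\pi$, so that sine is nonnegative on all of $[\phi_-,\phi_+]$.

Applied to pairs in $\Gamma_0$, this shows that every pair in $\Gamma$ is monotonically related to $\Gamma_0$. Applied once more, to pairs in $\Gamma$, it shows that $\Gamma$ is monotone. ∎

Next, we prove the characterization.

**Theorem 3.8.** *Fix $\zeta>0$. For a simple polygon $S\subset\mathbb R^2$, the following are equivalent.*

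*(a) There are a maximal monotone operator $F$ on $\mathbb R^2$ and $c>0$ such that $S=\{x:\|x-J_\zeta^Fx\|\le c\}$.*

*(b) Every shortest path in $S$ has total curvature less than $\pi$.*

*Proof.* (a)⇒(b). Let $R=I-J_\zeta^F$, and let $y_0,\dots,y_N$ be a shortest path in $S$. A turning point $y_k$ lies on $\partial S$, so $\|Ry_k\|=c$. Applying (2.2) to points outside $S$ that tend to $y_k$ shows that $Ry_k$ lies in the exterior cone at $y_k$.

The path is taut, so Lemma 3.1 gives $\Theta\le\pi$. If $\Theta=\pi$, then (3.1) forces all $Ry_k$ to equal one vector $w$. The set $R^{-1}(w)$ is convex and contained in $S$. Hence $[y_0,y_N]\subset S$ and $\Theta=0$, a contradiction.

(b)⇒(a). *Step 1: a smaller polygon.* For small $\eta>0$, move the line of each edge of $S$ inward by a distance in $[\eta,2\eta]$, so that no two of the new lines coincide. We obtain a simple polygon $Q_\eta\subset\operatorname{int}S$. Its vertices are within $C\eta$ of the corresponding vertices of $S$, where $C$ depends only on $S$.

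We claim that some $\Theta_0<\pi$ bounds the total curvature of all shortest paths in $Q_\eta$, for all small $\eta$. If not, choose $\eta_j\to0$ and shortest paths in $Q_{\eta_j}$ whose total curvatures have lower limit at least $\pi$. Along a subsequence, they turn at the same list of corresponding vertices, and their first and last directions converge.

Join the limiting vertices, and add short end segments in the limiting directions. Corresponding vertices have the same exterior cones, so this is a taut path in $S$. Its total curvature is at least $\pi$, contrary to (b) and Lemma 2.3(i).

*Step 2: a field of rays.* Apply Lemma 3.7 to $Q=Q_\eta$. For $(y,\nu),(y',\nu')\in\Gamma$ and $\tau,\tau'\ge0$, monotonicity and $|\nu|=|\nu'|=1$ give

$$\langle(y+\tau\nu)-(y'+\tau'\nu'),\nu-\nu'\rangle\ge\frac{\tau+\tau'}2|\nu-\nu'|^2.\tag{3.10}$$

The set $\Gamma$ is a loop along which $y$ runs once around $\partial Q$ and $\nu$ runs once around the unit circle. About a point $x\notin Q$, the loop $y+\tau\nu$ has winding number $0$ for $\tau=0$ and $1$ for large $\tau$. Hence $x=y+\tau\nu$ for some $(y,\nu)\in\Gamma$ and $\tau>0$. By (3.10), $\nu=\nu(x)$ is determined by $x$.

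Let $X=\overline{\mathbb C\setminus S}$ and $\tau_0=\operatorname{dist}(X,Q)>0$. By (3.10), the map $\tau_0\nu$ is firmly nonexpansive on $X$. By Lemma 2.2(ii), $\nu|_X$ extends to a monotone Lipschitz map $\bar\nu$ of the plane.

*Step 3: the rays point outward.* We claim that, if $\eta$ is small, then for every closed edge $E$ of $S$, with outer normal $e^{in_E}$,

$$\langle\nu(x),e^{in_E}\rangle>0\qquad(x\in E).\tag{3.11}$$

Let $E'$ be the corresponding edge of $Q$, put $\mu=\cos(\Theta_0/2)$, and write $x=y+\tau\nu$ as above. Choose $(y',\nu')\in\Gamma$ with $y'$ in the open edge $E'$ and $|x-y'|\le2C\eta$. Then $\langle\nu',e^{in_E}\rangle\ge\mu$, and (3.10) gives $|\nu-\nu'|\le4C\eta/\tau$. So (3.11) holds if $\tau>4C\eta/\mu$.

Otherwise $y$ is within $4C\eta/\mu$ of $E$. For small $\eta$, it then lies on $E'$ or in an open edge adjacent to $E'$.

- Suppose that $y\in E'$, or that the adjacent edge meets $E'$ at a convex vertex. Then $y$ is strictly on the inner side of the line of $E$, which gives (3.11).
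- Suppose that the adjacent edge precedes $E'$ at a reflex vertex, so that its normal angle $n_-$ exceeds $n_E$. By (3.7) and the monotonicity of $\phi$, the angle $\omega$ of $\nu$ satisfies $n_E-\pi/2<n_--\pi/2<\omega<n_E+\pi/2$. This is (3.11). A following edge is treated symmetrically.

Fix such an $\eta$. By continuity, the inner products in (3.11) have a positive lower bound.

*Step 4: the operator.* Let $r=\max_{y\in S}|y|$, and for small $\delta>0$ put
$$V=(1+\delta)\bar\nu+\delta^2I.$$
This map is Lipschitz and strongly monotone, and hence so is $A=V^{-1}$. For $x=y+\tau\nu\in X$,
$$\langle Vx,\nu\rangle\ge1+\delta-\delta^2r>1.$$
Therefore $A(\mathbb B)\subset\operatorname{int}S$.

Suppose that $x=Aw+\tau w\in\partial S$, where $|w|=1$ and $\tau\ge0$. Then $\tau>0$, and monotonicity of $V$ gives $\langle Vx-w,w\rangle\ge0$. Thus
$$\langle\nu(x),w\rangle\ge\frac{1-\delta^2r}{1+\delta}.$$
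So $w$ is uniformly close to $\nu(x)$ when $\delta$ is small. By Step 3, $\langle w,e^{in_E}\rangle>0$ for every edge $E$ containing $x$. It follows that $x-\tau'w\in S$ for small $\tau'>0$.

Hence no ray $Aw+[0,\infty)w$ re-enters $S$ after leaving it. Lemmas 3.5 and 2.2(i) now give (a). ∎

## 4. APPLICATIONS

### 4.1. APPROXIMATE FIXED POINTS

**Corollary 4.1.** *Let $C\subset\mathcal H$ be closed and convex, and let $G:C\to C$ be nonexpansive. Any two distinct points $x,x'$ of $\{y\in C:\|y-Gy\|<c\}$ are joined in this set by a polygonal path of total curvature at most*
$$\arcsin\frac{\|x-Gx\|}c+\arcsin\frac{\|x'-Gx'\|}c<\pi.$$

*Proof.* Apply Theorem 3.3 to $R=(I-GP_C)/2$ at level $c/2$. Equation (3.2) reads
$$(2+\lambda_k/2)\,y_k=y_{k-1}+y_{k+1}+(\lambda_k/2)\,GP_Cy_k.$$
Since $\operatorname{dist}(\cdot,C)$ is convex, $k\mapsto\operatorname{dist}(y_k,C)$ is a convex sequence. It vanishes at both ends, so the path lies in $C$. ∎

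For a fixed $\lambda>0$ with $\lambda\|B\|^2\le2$, this applies to $G=J_\zeta^{F_1}\big(I-\lambda B^*(I-J_\zeta^{F_2})B\big)$. The quantity $\|y-Gy\|$ is the stopping residual used for the algorithms of [14] in its experiments.

### 4.2. SPLIT MINIMIZATION PROBLEMS

Problem (1.1) is a split minimization problem when $F_1,F_2$ are subdifferentials of proper, convex, lower semicontinuous functions. We take $\zeta=1$, since $\zeta$ can be absorbed into the operators. Lemma 3.5 with $A=I$ gives the following.

**Corollary 4.2.** *Let $S\subset\mathcal H_1$ be closed, contain $\mathbb B$, and be star-shaped about $0$. Then $S=\{h\le\frac12\}$ for a subdifferential $F_1$ with $0\in F_1(0)$.*

For $g$, even connectedness is lost.

**Corollary 4.3.** *A set $K\subset\mathcal H_1$ is a sublevel set of $g$ at a positive level, for some consistent problem (1.1), if and only if it is closed and has nonempty interior. One can always take $\mathcal H_2=\mathcal H_1\times\mathbb R$, $F_1=0$, and $F_2$ a subdifferential.*

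*Proof.* Necessity holds because $g$ is continuous and has a zero.

Conversely, choose $z\in K$ and $b>0$ such that $b(K-z)$ contains the closed ball of radius $2$ about $0$. In $\mathcal H_2=\mathcal H_1\times\mathbb R$, put $e=(0,1)$ and $K'=b(K-z)\times\{0\}$. Let
$$\chi(v)=\sqrt{1+\|v+e\|^2}-\langle e,v\rangle/\sqrt2,\qquad A=I+\nabla\chi.$$
Then $A0=0$ and $A(\mathbb B)\subset2\mathbb B$. For every unit vector $w\perp e$,

$$\langle Aw,e\rangle=3^{-1/2}-2^{-1/2}\ne0.\tag{4.1}$$

The map $W=(A+N_{\mathbb B})^{-1}$ is continuous, and it is constant on each segment $[AWx,x]$. Let $S$ be the closure of
$$A(\mathbb B)\cup\bigcup_{x\in K'}[AWx,x].$$
By continuity, $S$ contains $[AWx,x]$ whenever it contains $x$. So Lemma 3.5 gives $S=S_1(I-J_1^{\partial f})$, with $0\in\partial f(0)$.

We check that $S\cap e^\perp=K'$. Let $x\in e^\perp\setminus K'$. Then $\|x\|>2$, so $Wx$ is a unit vector, and $\langle Wx,e\rangle\ne0$ by (4.1). For $x'$ near $x$, the line $x'+\mathbb R\,Wx'$ meets $e^\perp$ in a single point. That point is near $x$, and so lies outside $K'$. Hence $x'$ belongs to none of the segments defining $S$, and $x\notin S$.

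Finally, put $Bt=(bt,0)$ and $F_2=\partial f(\cdot-Bz)$. Then $z$ solves (1.1) and $\{g\le\frac12\}=K$. ∎

## 5. EXAMPLES

**Example 5.1.** Let $(e_k)_{k\ge0}$ be orthonormal, and let
$$S=\mathbb B\cup\bigcup_{k\ge1}[0,\,2e_0+e_k].$$
This set is closed and star-shaped, while $2e_0+e_k\rightharpoonup2e_0\notin S$. By Corollary 4.2, $h$ need not be weakly lower semicontinuous, even for a subdifferential.

**Example 5.2.** The U-shaped polygon $([0,3]\times[0,2])\setminus((1,2)\times(1,2])$ contains the shortest path $(1,2),(1,1),(2,1),(2,2)$, whose total curvature is $\pi$. It is therefore not an approximate fixed point set of any nonexpansive map of the plane.

**Example 5.3.** For $H>1$, let $Z_H$ be the staircase formed by the four rectangles
$$[-2,1]\times[-1,0],\quad[0,1]\times[0,H],\quad[0,H+2]\times[H,H+1],\quad[H+1,H+2]\times[H,H+3].$$
It is not star-shaped, and its reflex vertices are $(0,0)$, $(1,H)$ and $(H+1,H+1)$.

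Put $\beta=\arctan H$. A taut path turning at no more than two of these vertices has total curvature at most $2\beta<\pi$. For a taut path turning at all three, the largest possible turns are $\beta$, $2\beta-\pi/2$ and $\beta$, and they are attained together. By Theorem 3.8, $Z_H$ is a sublevel set of a resolvent residual exactly when $4\beta-\pi/2<\pi$, that is, when
$$H<1+\sqrt2.$$
In contrast, Kaplan's condition holds for every $H$, because the boundary tangent never turns back by more than $\pi/2$.

## 6. CONCLUSION

The merit functions of the split variational inclusion problem need not be convex. For $h$, what remains of convexity is the bound (1.3) on the total curvature of connecting paths, which is optimal in every dimension at least two. Among simple planar polygons, the sublevel sets of $h$ are exactly those whose shortest paths all have total curvature less than $\pi$. For $g$ in consistent problems, closedness and nonempty interior are the only restrictions at positive levels.

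We have not characterized the sublevel sets of $h$ among non-polygonal sets or in dimension at least three. We also do not claim that the operator in Theorem 3.8 can be chosen to be a subdifferential.
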